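# Scaled AdamW Can Diverge on Nearly Isotropic Least Squares from the Standard LoRA Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled AdamW, introduced by Zhang and Pilanci (2024), trains a low-rank adapter $BA$ by multiplying each factor's gradient by the damped inverse Gram matrix of the other factor and passing the result to AdamW. We prove that it can diverge with exact gradients and arbitrarily small learning rates.

For every rank $r\ge3$ and all Adam hyperparameters with $\beta_1^2<\beta_2$, we construct a least-squares problem with condition number arbitrarily close to 1 and a solution of rank at most two. From the standard LoRA initialization and without weight decay, all sufficiently small, non-summable learning-rate schedules drive its loss to infinity. The probability of this event exceeds $0.42$ at $r=4$, exceeds $0.96$ at $r=16$, and tends to 1 exponentially in $r$. With weight decay in $(0,1]$, the loss can be made to stay above any prescribed multiple of its initial value.

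Every positive power at most one of the preconditioner also fails on some strongly convex least-squares problem. In contrast, applying half of the preconditioner before Adam and half after drives the preconditioned gradients to zero. This holds without weight decay, for every loss that is bounded below and has a Lipschitz gradient, under small square-summable, non-summable schedules.

## 1. Introduction

LoRA (Hu et al., 2021) adapts a frozen weight matrix by training an update $X=BA$ of rank $r$. Zhang and Pilanci (2024) proposed preconditioning the two factor gradients with $(B^TB)^{-1}$ and $(AA^T)^{-1}$. Their best empirical results come from feeding these gradients to AdamW. This optimizer, scaled AdamW, remains a baseline (Zangrando et al., 2026), and newer Riemannian methods combine their preconditioners with AdamW in the same order (Takeda et al., 2026).

The theory of Zhang and Pilanci does not cover it. Their convergence theorem concerns scaled gradient descent. Their stable feature learning theorem applies the preconditioner after Adam, and they choose the opposite order on empirical grounds. We know of no convergence or divergence theorem for scaled AdamW.

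To ask where the preconditioner may be placed, put a power $a$ of it before Adam and a power $b$ after. With $G_k=\nabla f(B_kA_k)$, let

$$
\begin{aligned}
Y_k&=(B_k^TB_k+\delta I)^{-a}B_k^TG_k,\qquad Z_k=G_kA_k^T(A_kA_k^T+\delta I)^{-a},\\
A_{k+1}&=(1-\lambda\eta_k)A_k-\eta_k(B_k^TB_k+\delta I)^{-b}\,\mathrm{Adam}_k(Y),\\
B_{k+1}&=(1-\lambda\eta_k)B_k-\eta_k\,\mathrm{Adam}_k(Z)\,(A_kA_k^T+\delta I)^{-b}.
\end{aligned}\tag{1}
$$

Ordinary AdamW is $(a,b)=(0,0)$, and scaled AdamW is $(1,0)$.

Our main result is that for $r\ge3$, every method $(a,0)$ with $0<a\le1$ can diverge from the standard initialization on strongly convex least squares. For $a>1/2$, the Hessian can be arbitrarily close to a multiple of the identity. The problem then has an arbitrarily small restricted isometry constant at every rank, which is the usual setting for guarantees on scaled gradient descent. For scaled AdamW at rank 4, or at any large rank, it suffices to fine-tune one linear layer between two frozen, nearly orthogonal ones. We also show that for $r\ge2$, the method is a small-step descent method for all losses exactly when $a=b$.

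Section 3 gives the intuition. Section 4 presents a toy example and the divergence theorem, and Section 5 treats the convergent placements. Section 6 reviews earlier work. Proofs are in the appendices.

## 2. Notation

The factors are $B\in\mathbb R^{n\times r}$ and $A\in\mathbb R^{r\times n}$ with $n\ge r$. The *standard initialization* is $B_0=0$, with independent $\mathcal N(0,1/n)$ entries in $A_0$. A *least-squares loss* is
$$f(X)=\tfrac12\langle X-X_\star,\mathcal H(X-X_\star)\rangle$$
with $\mathcal H$ positive definite. Its condition number is that of $\mathcal H$.

Adam acts entrywise and includes bias correction. For a scalar sequence $y_0,y_1,\dots$, put $w_{kj}(\beta)=(1-\beta)\beta^{k-j}/(1-\beta^{k+1})$ and
$$m_k=\sum_{j\le k}w_{kj}(\beta_1)y_j,\qquad v_k=\sum_{j\le k}w_{kj}(\beta_2)y_j^2,\qquad \mathrm{Adam}_k(y)=\frac{m_k}{\sqrt{v_k}+\epsilon}.$$

Throughout, $\beta_1\ge0$, $\beta_1^2<\beta_2<1$, $\epsilon>0$, $\delta>0$ and $0\le\lambda\le1$. This includes the pairs $(0.7,0.8)$ and $(0.9,0.999)$ used by Zhang and Pilanci. We write $t_k=\sum_{j<k}\eta_j$ and $1/0=\infty$. The product $\odot$, signs, absolute values and inequalities between vectors are entrywise.

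## 3. Theoretical Insights

When its input changes slowly and is large compared with $\epsilon$, Adam approximately returns the sign of that input. Let $P=B^TB+\delta I$, and let $y$ be a column of $Y$. To first order, updating that column of $A$ changes the loss by
$$-\eta\,\langle P^{a-b}y,\operatorname{sign}(y)\rangle .\tag{2}$$
For $a=b$ this is $-\eta\|y\|_1$. Otherwise it can be positive.

One uphill step does not imply divergence. Both factors must keep moving the wrong way while their Gram matrices change. They must also reach such a state from $B_0=0$ and $A_0A_0^T\approx I$, where both preconditioners are nearly scalar.

The mechanism we use is that the undamped preconditioner forgets multiplicities. Suppose $B$ has only two distinct rows, which are linearly independent, and $G$ has the same pattern of repeated rows. Then the preconditioned gradient $B^+G$ does not depend on how often each row occurs. A small group of rows can therefore decide its signs. Scaled gradient descent uses the magnitudes of the entries to protect the large group, but Adam discards those magnitudes.

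## 4. Divergence of Scaled AdamW

**A toy example.** Take $r=4$ and $(a,b)=(1,0)$, and ignore damping. Let
$$s_1=(1,1,1,1),\qquad s_2=(1,1,1,-1).$$
Suppose $B$ has $\Lambda M$ rows equal to $\tau s_1$ and $M$ rows equal to $\tau s_2$. Suppose $A$ has $M$ columns equal to $\tau s_1$ and $\Lambda M$ columns equal to $\tau s_2$.

Then $BA$ is constant on four blocks, and for large $\Lambda$, block $(1,2)$ contains almost all entries. A Hessian within $O(\Lambda^{-1/2})$ of the identity can let this block act strongly on the others. For one such Hessian (Appendix A.2), the block values are
$$
BA:\ 4\tau^2\begin{pmatrix}1&\frac12\\ \frac12&1\end{pmatrix},\qquad
G:\ \text{approximately }4\tau^2\begin{pmatrix}-1&\frac12\\ \frac12&-1\end{pmatrix}.
$$
If a column of $G$ takes the values $g_1,g_2$ on the two row blocks, the corresponding column of $B^+G$ is
$$\tfrac1{6\tau}\big(g_1+g_2,\ g_1+g_2,\ g_1+g_2,\ 3(g_1-g_2)\big).$$
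Its sign is $-s_1$ on the first column block and $-s_2$ on the second. Every column of $A$ is thus pushed further along itself, and the same holds for the rows of $B$. So $\tau$ grows at unit speed and the loss grows like $\tau^4$.

The theorem shows that the actual algorithm enters such a state from the standard initialization and stays in it. For $\xi\sim\mathrm{Binomial}(r,3/4)$, set
$$p_r=\mathbb P(r/2<\xi<r),\qquad p_r'=\mathbb P(5r/7<\xi<10r/13).$$
Then $p_3=p_4=p_4'=27/64$, $p_8>0.78$ and $p_{16}>0.96$. Hoeffding's inequality gives $p_r\ge1-e^{-r/8}-(3/4)^r$ and $p_r'\to1$.

**Theorem 4.1 (Divergence).** *Fix $r\ge3$, $a\in(0,1]$, $b=0$, hyperparameters as in Section 2, and numbers $\theta\in(0,1)$ and $R\ge1$. There exist a width $n$, a least-squares loss with $X_\star\ne0$ of rank at most two, and $\bar\eta>0$ with the following property.*

*With probability at least $p_r-\theta$ over the standard initialization, every schedule with $0<\eta_k\le\bar\eta$ satisfies*
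$$f(B_kA_k)\ \ge\ R\,\min(t_k,1/\lambda)^4\,f(0)\qquad\text{whenever }t_k\ge1.\tag{3}$$
*In particular, the loss tends to infinity if $\lambda=0$ and $\sum_k\eta_k=\infty$. Moreover:*

1. *If $a>1/2$, the condition number can be taken to be at most $1+\theta$.*
2. *If $a=1$, the loss can be taken to be a multiple of $\|W_2(X-X_\star)W_1\|_F^2$ with $\|W_i-I\|_2\le\theta$, provided $p_r$ is replaced by $p_r'$.*

With weight decay, the failure also survives perturbations that destroy the block symmetry.

**Corollary 4.2 (Robustness).** *If $\lambda>0$, the loss and $\bar\eta$ in Theorem 4.1 can be chosen so that (3) persists when each $G_k$ is perturbed by an arbitrary matrix of norm below a fixed positive threshold.*

This covers small bounded gradient noise and all losses sufficiently close to $f$ in $C^1$.

## 5. Convergence Theory

Let $\Phi_k$ be the sum of $y^2/(|y|+\epsilon)$ over all entries $y$ of $Y_k$ and $Z_k$.

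**Theorem 5.1 (Symmetric placement).** *Let $\lambda=0$, $a=b\ge0$ and $\eta_k\le1$, with arbitrary initial factors.*

1. *For every $C^2$ loss and every horizon $t_*$, there is a constant $C_0$, independent of the schedule, such that*
$$f(B_kA_k)+\sum_{j<k}\eta_j\Phi_j\le f(B_0A_0)+C_0\sum_{j<k}\eta_j^2\qquad\text{whenever }t_k\le t_*.\tag{4}$$
2. *Let $a=b=1/2$, and let $f$ be bounded below with $L$-Lipschitz gradient. There is a constant $C_0$, depending only on $L$, $f(B_0A_0)-\inf f$, $\delta$, $\beta_1$, $\beta_2$, $n$ and $r$, such that (4) holds for all $k$ whenever $\sum_j\eta_j^2\le1/C_0$. If also $\sum_j\eta_j=\infty$, then $Y_k,Z_k\to0$.*

Part 2 needs no bound on the factors or on their condition numbers.

**Proposition 5.2.** *If $\lambda=0$, $r\ge2$ and $a\ne b$, there are initial factors and a linear loss for which the first step increases the loss at every positive learning rate.*

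For the problem in Theorem 4.1 with $\lambda=0$, let the learning rate tend to zero and stop at time $t_k\approx1$. Ordinary Adam then has loss at most $f(0)+o(1)$, while scaled AdamW has loss at least $Rf(0)$ with the stated probability.

In the limit $\delta=\epsilon=0$, replacing $(B,A)$ by $(\sigma B,A/\sigma)$ multiplies $B\,\Delta A$ by $\sigma^{1-2b}$. Hence $(1/2,1/2)$ is the only member of the family that both descends and ignores how scale is divided between the factors.

## 6. Literature Review

### 6.1 Riemannian preconditioning

The preconditioner comes from the metric of Mishra et al. (2012). Tong et al. (2021), G. Zhang et al. (2023), and Li and Huang (2026) prove convergence results for scaled gradient descent and its damped form. These analyses involve no entrywise normalization. Theorem 4.1 shows that a small isometry constant does not suffice for convergence from the standard initialization once Adam follows the preconditioner.

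### 6.2 Failures of adaptive methods

Reddi et al. (2018) make Adam fail using online or stochastic gradients. Y. Zhang et al. (2022) show that, for a fixed problem, large $\beta_2$ restores convergence to a neighborhood of stationary points. The sign-descent counterexamples of Karimireddy et al. (2019) use noise or nonsmoothness, and R. Wang et al. (2026) show that LoRA-SGD can fail under a finite-variance assumption alone. Our examples are deterministic, smooth and strongly convex, and they exist for every admissible $(\beta_1,\beta_2)$.

The approximation of Adam by sign descent is known (Balles and Hennig, 2018; Ma et al., 2021). We need it over an infinite horizon, along a path on which the Gram matrices become arbitrarily ill-conditioned.

### 6.3 Adaptive optimizers for LoRA

Yen et al. (2025) observed that scaled AdamW is not invariant under refactorization, and H. Wang et al. (2026) note that Adam cancels a constant rescaling of its input. Neither fact implies divergence, since both also hold for ordinary Adam.

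The symmetric placement is not our idea. The $(1/2,1/2)$ method is a diagonal analogue of LoRA-RITE (Yen et al., 2025), and SOAP (Vyas et al., 2024) likewise changes coordinates before Adam and changes back afterward. Theorem 5.1 is a standard descent argument, included to identify the cause of the failure.

## 7. Conclusion

For every rank at least three, placing the Riemannian preconditioner before Adam can cause divergence on almost perfectly conditioned least squares. Splitting it evenly around Adam restores descent.

Theorem 4.1 is a worst-case result. Its widths are large, and its learning-rate threshold depends on the problem, so it does not contradict the reported experiments. We do not settle rank two, or whether near-isotropic examples exist for $a\le1/2$. For the order $(0,1)$, we prove only that descent can fail.

## Appendix A. Details of Theorem 4.1

We construct the loss, identify a straight path along which the preconditioned gradients have constant signs, and prove that the iterates follow it.

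### A.1 Technical lemmas

**Lemma A.1.** *Let $u_k=\mathrm{Adam}_k(y)$ and $V_k=\sum_{j<k}\beta_2^{(k-j)/2}|y_{j+1}-y_j|$. For a constant $U$ depending only on $\beta_1,\beta_2$,*
$$|u_k|\le U,\qquad |m_k-y_k|\le V_k,\qquad \big|\sqrt{v_k}-|y_k|\big|\le V_k,$$
$$\big|u_k(|y_k|+\epsilon)-y_k\big|\le(1+U)V_k.$$

*Proof.* We have $w_{kj}(\beta_1)\le\beta_1^{k-j}$ and $w_{kj}(\beta_2)\ge(1-\beta_2)\beta_2^{k-j}$. Cauchy–Schwarz gives the first bound with $U^{-2}=(1-\beta_2)(1-\beta_1^2/\beta_2)$.

The weights sum to one, and $\sum_{i\le j}w_{ki}(\beta)\le\beta^{k-j}$. Write $y_i-y_k$ as a sum of increments. The triangle inequality in the weighted $\ell^1$ and $\ell^2$ norms then gives the next two bounds. Finally,
$$u_k(|y_k|+\epsilon)-y_k=m_k-y_k+u_k(|y_k|-\sqrt{v_k}).\qquad\square$$

We use the standard representation
$$x^{-a}=\int_{[0,\infty)}(x+\zeta)^{-1}\,d\pi_a(\zeta).\tag{5}$$
Here $d\pi_a=\pi^{-1}\sin(\pi a)\zeta^{-a}d\zeta$ for $0<a<1$, and $\pi_1$ is the unit mass at zero. For $\Lambda\ge1$, set $R_0=1$ if $a=1$, and $R_0=r^2\Lambda^{1-a}$ otherwise.

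**Lemma A.2.** *Let $S=[s_1,s_2]\in\{\pm1\}^{r\times2}$ with $\rho=s_1^Ts_2/r\in(0,1)$. For $\tau,q>0$ and $W=\operatorname{diag}(w_1,w_2)\succ0$, put*
$$J=[J_1,J_2]=(\tau^2SWS^T+qI)^{-a}\tau SW.$$
*Then $\operatorname{sign}(J_i)=s_i$, and every entry of $|J_i|$ is within a factor $r$ of $\tau w_i(r\tau^2w_i+q)^{-a}$. If $\{i,i'\}=\{1,2\}$ and $w_i=\Lambda w_{i'}$, then entrywise*
$$1\le\frac{|J_i|}{|J_{i'}|}\le R_0\Big(1+\frac q{\tau^2w_{i'}}\Big).\tag{6}$$

*Proof.* For $a=1$, we have $J=\tau S(\tau^2S^TS+qW^{-1})^{-1}$. With $d_i=q/(r\tau^2w_i)$, this reads
$$J_i=\frac{(1+d_{i'})s_i-\rho s_{i'}}{r\tau\,[(1+d_1)(1+d_2)-\rho^2]}.$$
All claims follow from $1-\rho\ge2/r$.

For $a<1$, replace $q$ by $q+\zeta$ and integrate using (5). This preserves the signs, the factor-$r$ bounds and the lower bound in (6). The factor-$r$ bounds imply the upper bound. $\square$

### A.2 Construction of the loss

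Let $\Lambda,M$ be positive integers and $n=(1+\Lambda)M$. Split the rows into blocks $I_1,I_2$ of sizes $\Lambda M,M$. Split the columns into blocks $I_1',I_2'$ of sizes $M,\Lambda M$. Put
$$W=\operatorname{diag}(\Lambda M,M),\qquad W'=\operatorname{diag}(M,\Lambda M).$$
Write $\bar X\in\mathbb R^{2\times2}$ for the block means of $X$, and $i(l)$ for the block containing column $l$.

Our Hessians act on block-constant matrices through a linear map $\mathcal L$ on $\mathbb R^{2\times2}$. Define $\Gamma=\mathcal L\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$. We need the dominance condition
$$-\Gamma_{11},\ -\Gamma_{22}\ >\ \max\big(R_0|\Gamma_{12}|,\ |\Gamma_{21}|\big).\tag{7}$$

**First Hessian.** Let $\mathcal H$ be the identity on matrices with zero block means, and let
$$\mathcal L(\bar X)=\begin{pmatrix}\bar X_{11}-K\bar X_{12}&\ \mu\bar X_{12}-\frac K\Lambda(\bar X_{11}+\bar X_{22})\\ \bar X_{21}&\ \bar X_{22}-K\bar X_{12}\end{pmatrix}.$$
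Take $\mu=1$ if $a>1/2$ and $\mu=1/R_0$ otherwise, and set $K=3r\mu R_0$.

In the basis of normalized block indicators, this operator is symmetric. Its diagonal is $(1,\mu,1,1)$, and entries $-K/\sqrt\Lambda$ link block $12$ to blocks $11$ and $22$. In both cases $K^2/(\mu\Lambda)\to0$ as $\Lambda\to\infty$. Thus $\mathcal H$ is positive definite for large $\Lambda$, and $\|\mathcal H-I\|\to0$ if $a>1/2$.

For $1/r\le\rho<1$ and large $\Lambda$,
$$-\Gamma_{ii}=K\rho-1\ge2\mu R_0,\qquad |\Gamma_{12}|\le\mu,\qquad |\Gamma_{21}|<1\le\mu R_0.$$
So (7) holds. For this Hessian put $\bar H=I_2$.

**Second Hessian, for $a=1$.** Let $\mathcal HX=HXH'$, where
$$H=I-\frac4{\Lambda M}\big(\mathbf 1_{I_1}\mathbf 1_{I_2}^T+\mathbf 1_{I_2}\mathbf 1_{I_1}^T\big)$$
and $H'$ is defined in the same way from $I_1',I_2'$. Both are within $4/\sqrt\Lambda$ of $I$. This gives the form in part 2 of the theorem, with $W_2=H^{1/2}$ and $W_1=H'^{1/2}$. Here
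$$\mathcal L(\bar X)=\bar H\bar X\bar H,\qquad \bar H=\begin{pmatrix}1&-4/\Lambda\\-4&1\end{pmatrix},\qquad \lim_{\Lambda\to\infty}\Gamma=\begin{pmatrix}1-4\rho&\rho\\17\rho-8&1-4\rho\end{pmatrix}.$$
The limit satisfies (7) for $3/7<\rho<7/13$.

Call $\rho$ *admissible* if it lies in $(0,1)$ for the first Hessian, or in $(3/7,7/13)$ for the second. Only finitely many correlations of sign vectors occur. We can therefore fix $\Lambda$ so that (7) holds for all admissible ones and the conditioning claims of the theorem hold. The extreme eigenvalues of $\mathcal H$ do not depend on $M$.

**The target.** Let $c=M^{-1/8}$, fix $l_*\in I_1'$, and put
$$c_i=c\,\mathbf 1_{I_i'}+\alpha e_{l_*}\in\mathbb R^n\qquad(i=1,2).$$
The cosine between $c_1$ and $c_2$ is zero at $\alpha=0$ and at least $4/5$ at $\alpha=2c\sqrt n$. Choose $\alpha\le2c\sqrt n$ so that their angle is $\pi/4$.

Let $C$ be the matrix whose rows in $I_i$ equal $c_i^T$, and set $X_\star=\mathcal H^{-1}C$. The operator $\mathcal H$ preserves the space of matrices whose rows are equal within each row block. Hence $X_\star$ has rank at most two. Also $\|X_\star\|_F=O(cM)$.

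**Reduced variables.** Since $B_0=0$ and Adam acts entrywise, the rows of $B_k$ remain equal within each block. Let $\bar B\in\mathbb R^{2\times r}$ hold the two rows. Let $\bar A\in\mathbb R^{r\times2}$ hold the means of the two column blocks of $A$. Define $N$ by its columns $N_l=A_l-\bar Ae_{i(l)}$. Then
$$Q:=AA^T=NN^T+\bar AW'\bar A^T.$$
Put
$$J_B=(\bar B^TW\bar B+\delta I)^{-a}\bar B^TW,\qquad J_A=(Q+\delta I)^{-a}\bar AW',$$
and let $\bar c_i\in\mathbb R^2$ hold the block means of $c_i$. Write $Y^l$ for column $l$ of $Y$, and $Z^i$ for the transposed row of $Z$ in block $i$. Since $N$ has zero block sums,
$$Y^l=J_Bg_l,\qquad g_l=\mathcal L(\bar B\bar A)e_{i(l)}+\bar H\bar BN_l-(c_{1,l},c_{2,l})^T,\tag{8}$$
$$Z^i=J_A\big(\mathcal L(\bar B\bar A)^Te_i-\bar c_i\big)+(Q+\delta I)^{-a}\big(NN^T\bar B^T\bar H^Te_i-Nc_i\big).\tag{9}$$

**The initialization event.** Set $s_i=\operatorname{sign}(A_0c_i)$ and $S=[s_1,s_2]$. Two Gaussian projections at angle $\pi/4$ have equal signs with probability $3/4$, and the rows of $A_0$ are independent. Thus $\rho=s_1^Ts_2/r$ is admissible with probability $p_r$ for the first Hessian and $p_r'$ for the second.

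Let $\bar A^0,N^0$ be the reduced variables of $A_0$. Note that $c\sqrt M\le\|c_i\|\le3c\sqrt n$. Gaussian tail and small-ball bounds give a constant $D$ such that, for all large $M$, the following hold with probability at least $1-\theta$:
$$
\begin{gathered}
c/D\le|A_0c_i|\le Dc,\qquad\|N^0c_i\|\le Dc,\qquad\|\bar A^0\|\le D/M,\\
\max_l\|N^0_l\|\le M^{-1/3},\qquad\|N^0(N^0)^T-I\|\le M^{-1/3}.
\end{gathered}\tag{10}
$$
From now on, assume (10) and that $\rho$ is admissible.

### A.3 Signs along a straight path

Let $S_A\in\mathbb R^{r\times n}$ have columns $s_{i(l)}$. For $0\le\tau\le1/\lambda$, put $\gamma=1-\lambda\tau$ and consider the path
$$\bar B=\tau S^T,\qquad A=\gamma A_0+\tau S_A.\tag{11}$$
On this path, $\bar A=\gamma\bar A^0+\tau S$ and $N=\gamma N^0$.

In this subsection, asymptotic notation refers to $M\to\infty$ and is uniform in $\tau$ and in $A_0$ satisfying our assumptions. Define
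$$\phi=\frac{\tau M}{(1+M\tau^2)^a},\qquad\psi=\phi\,(c+\tau^2).$$

**Lemma A.3.** *For large $M$, along (11),*
$$-s_{i(l)}\odot Y^l\gtrsim\psi,\qquad -s_i\odot Z^i\gtrsim\begin{cases}c,&\tau\le M^{-3/4},\\ \psi,&\tau>M^{-3/4}.\end{cases}$$

*Proof.* Take $J$ from Lemma A.2 with $q\in[\delta,1+\delta]$ and weights $W$ or $W'$. All its entries have magnitude of order $\phi$. Set
$$g=r\tau^2\Gamma e_i-ce_i\quad\text{for }W,\qquad g=r\tau^2\Gamma^Te_i-ce_i\quad\text{for }W'.$$
The coordinate of $g$ other than the $i$-th is $r\tau^2\Gamma_{12}$ when it multiplies the column of $J$ with the larger weight. Otherwise it is $r\tau^2\Gamma_{21}$. By (6) and (7), for a constant $c_0>0$,
$$-s_i\odot Jg\ \ge\ |J_i|\big(c+c_0\tau^2-O(1/M)\big)\ \gtrsim\ \psi.\tag{12}$$
This bound survives errors $o(\phi)$ in $J$ and $o(c+\tau^2)$ in $g$.

*The columns of $Y$.* At $\tau=0$, both $Y$ and $\psi$ vanish. For $\tau>0$, we have $J_B=J$ with weights $W$ and $q=\delta$. By (8) and (10), for $l\ne l_*$,
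$$g_l=r\tau^2\Gamma e_{i(l)}-ce_{i(l)}+O(\tau M^{-1/3}).$$
The error is $o(c+\tau^2)$ because $c+\tau^2\ge2\tau M^{-1/16}$, so (12) applies. For $l=l_*$, the vector $-Y^l$ has the extra term $\alpha(J_1+J_2)$. By (6), $s_1\odot(J_1+J_2)\ge0$, so this term preserves the bound.

*The rows of $Z$ for $\tau\le M^{-3/4}$.* Here $\bar A$ and $\bar B$ are $O(M^{-3/4})$, and $Q+\delta I=(1+\delta)(I+o(1))$. By (9),
$$-(Q+\delta I)^aZ^i=Ac_i+O(M^{-3/4})=\gamma A_0c_i+\tau\big(c|I_i'|s_i+\alpha s_1\big)+o(c).$$
Since $\alpha=o(cM)$, this vector has sign pattern $s_i$, and all its entries have magnitude of order $c(1+M\tau)$. Multiplication by $I+o(1)$ preserves both properties.

*The rows of $Z$ for $\tau>M^{-3/4}$.* Now $\bar A=\tau(S+o(1))$. Put $E_\zeta=NN^T+(\delta+\zeta)I$. By (5), $J_A=\int J_A(\zeta)\,d\pi_a$, where
$$J_A(\zeta)=E_\zeta^{-1}\bar A\big(\bar A^TE_\zeta^{-1}\bar A+W'^{-1}\big)^{-1}.\tag{13}$$
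With $q=\gamma^2+\delta$, we have $E_\zeta=(q+\zeta)(I+o(1))$ uniformly in $\zeta$. Both eigenvalues of $\tau^2S^TS+(q+\zeta)W'^{-1}$ have order $\tau^2+(1+\zeta)/M$. Therefore
$$J_A(\zeta)=\tau S\big(\tau^2S^TS+(q+\zeta)W'^{-1}\big)^{-1}+o\Big(\frac{\tau M}{M\tau^2+1+\zeta}\Big).$$
Integration gives $J_A=J+o(\phi)$, with weights $W'$. Also $\bar c_i=ce_i+o(c)$ and $\mathcal L(\bar B\bar A)=r\tau^2\Gamma+o(\tau^2)$. So (12) applies to the first term of (9).

For the second term, use
$$NN^T\bar B^T=\gamma^2\bar A+o(\tau),\qquad (Q+\delta I)^{-a}\bar A=J_AW'^{-1},\qquad Nc_i=O(c).$$
That term is thus $O(\phi/M)+o(\tau)+O(c)$. It is $o(\psi)$, because
$$\psi\ge c\phi,\qquad\psi\ge\tau,\qquad\psi\ge\tfrac12\min\big(cM^{1/4},\sqrt c\big).\qquad\square$$

### A.4 The iterates follow the path

Fix a large $M$. In this subsection, implied constants may depend on $M$, on the other fixed quantities, and on $\beta_1,\beta_2,\lambda$. They do not depend on $\tau$, the step index, $\epsilon$, the schedule, or the particular $A_0$.

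Put $T=1+\tau$ and $\omega=T^{2-2a}$. For $\kappa\le1/100$, define a tube around (11) by
$$\|\bar B-\tau S^T\|\le\kappa\tau,\qquad\|\bar A-\gamma\bar A^0-\tau S\|\le\kappa T,\qquad\|N-\gamma N^0\|\le\kappa.\tag{14}$$
The tube is convex in $(\tau,\bar B,\bar A,N)$, so derivative bounds on it control differences between its points.

**Lemma A.4.** *For sufficiently small $\kappa$, throughout the tube,*
$$-s_{i(l)}\odot Y^l\asymp\tau\omega,\qquad-s_i\odot Z^i\asymp T\omega.$$
*All first derivatives of $Y$ are $O(\omega)$. Those of $Z$ are $O(\omega)$ in $\bar B,\bar A$ and $O(T\omega)$ in $N$.*

*Proof.* The smallest singular value of $S$ is at least $\sqrt2$. Hence the smallest singular value of $\bar B$ is at least $\tau$, and the same holds for $\bar A$ once $\tau$ exceeds a constant. We have
$$J_B=\int\bar B^T\big(\bar B\bar B^T+(\delta+\zeta)W^{-1}\big)^{-1}d\pi_a,$$
where the inverse is $O(1/(T^2+\zeta))$. Differentiating and using (5) gives
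$$J_B=O(\tau\omega/T^2),\qquad\partial_{\bar B}J_B=O(\omega/T^2).\tag{15}$$
In (13), the eigenvalues of $E_\zeta$ have order $1+\zeta$, and those of the inverted $2\times2$ matrix have order $(T^2+\zeta)/(1+\zeta)$. Hence
$$J_A(\zeta),\ \partial_NJ_A(\zeta)=O\Big(\frac T{T^2+\zeta}\Big),\qquad\partial_{\bar A}J_A(\zeta)=O\Big(\frac1{T^2+\zeta}\Big).$$
After integration, $J_A$ and $\partial_NJ_A$ are $O(\omega/T)$, and $\partial_{\bar A}J_A=O(\omega/T^2)$. Next,
$$(Q+(\delta+\zeta)I)^{-1}=(I-J_A(\zeta)\bar A^T)E_\zeta^{-1}.$$
So $(Q+\delta I)^{-a}$ and its derivative in $N$ are $O(1)$, and its derivative in $\bar A$ is $O(1/T)$.

Substituting into (8) and (9) gives the upper bounds and the derivative bounds. It also gives the sharper estimate $\partial_{\bar A}Y,\partial_NY=O(\omega\tau/T)$. Moving from the path to a point of the tube with the same $\tau$ therefore changes $Y$ by $O(\kappa\tau\omega)$ and $Z$ by $O(\kappa T\omega)$. Since $\psi\asymp\tau\omega$, Lemma A.3 gives the lower bounds for small $\kappa$. $\square$

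Fix such a $\kappa$, and define
$$\tau_0=0,\qquad\tau_{k+1}=(1-\lambda\eta_k)\tau_k+\eta_k.$$
Then $\tau_k$ increases, and $\gamma_k=1-\lambda\tau_k=\prod_{j<k}(1-\lambda\eta_j)$.

**Lemma A.5.** *If $h=\bar\eta+\epsilon$ is sufficiently small, then for every $k$, iterate $k$ lies in the tube at $\tau=\tau_k$.*

*Proof.* This holds at $k=0$. Suppose it holds through step $k$. The estimates below apply to all $j\le k$.

*Step 1: Adam nearly returns the path's signs.* Adam's output is bounded and $\lambda T\le2$, so step $j$ moves the factors by $O(\eta_j)$. By Lemma A.4, the increments of $Y$ before step $j$ are $O(h\omega_j)$. Lemma A.1 and the lower bound on $|Y|$ give
$$\|\mathrm{Adam}_j(Y)+S_A\|=O\big(\min(1,h/\tau_j)\big).\tag{16}$$
The matrix $S_A$ is constant on column blocks, so step $j$ changes $N$ by
$$O\big(\eta_j(\lambda+\min(1,h/\tau_j))\big)=O(\eta_j/T_j).\tag{17}$$
It follows that the increments of $Z$ before step $j$ are also $O(h\omega_j)$. By Lemma A.1, the rows of $\mathrm{Adam}_j(Z)$ in block $i$ equal $-s_i^T+O(h)$.

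*Step 2: The block means stay close.* Unrolling (1) gives step $j$ the weight $\eta_j\prod_{j<i\le k}(1-\lambda\eta_i)$, and these weights sum to $\tau_{k+1}$. Therefore
$$\bar B_{k+1}=\tau_{k+1}S^T+O(h\tau_{k+1}).$$
The steps with $\tau_j\le\sqrt h$ have total learning rate $O(\sqrt h)$. At all other steps, (16) is $O(\sqrt h)$. Hence
$$\|A_{k+1}-\gamma_{k+1}A_0-\tau_{k+1}S_A\|=O(\sqrt h\,T_{k+1}).\tag{18}$$
For small $h$, this proves the first two inequalities of (14). It also proves the third if $\lambda>0$, because $T$ is then bounded.

*Step 3: The matrix $N$ stays close when $\lambda=0$.* By (18), the steps with $\tau_j<1$ change $N$ by $O(\sqrt h)$ in total. For later steps, the errors in (16) need not be summable. We show that they nearly cancel within each block.

Fix a step $j$ with $\tau_j\ge1$, and write $T=T_j$ and $\omega=\omega_j$. Let $y,y'$ be the histories of the same coordinate of two columns $Y^l,Y^{l'}$ in one block. Changing both signs if necessary, assume $y_j,y_j'>0$. By (8), $\nu=y-y'$ is, up to sign, a coordinate of
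$$J_B\big(\bar H\bar B(N_l-N_{l'})+\text{a constant vector}\big).$$
By (15), $\nu=O(\omega)$, $\partial_{\bar B}\nu=O(\omega/T)$ and $\partial_N\nu=O(\omega)$. Use (17) and $T_j\le(1+j-i)T_i$. For $i\le j$, they give
$$|\nu_i-\nu_j|=O\big(h(j-i)^2\omega/T\big).$$
Also $y_i,y_i'=O(T\omega)$, and both sequences change by $O(h(j-i)\omega)$ between steps $i$ and $j$. Adam's weights decay geometrically, so
$$m_j-m_j'=\nu_j+O(h\omega/T),$$
$$\sqrt{v_j}-\sqrt{v_j'}=\frac{\sum_iw_{ji}(\beta_2)\nu_i(y_i+y_i')}{\sqrt{v_j}+\sqrt{v_j'}}=\frac{\nu_j(y_j+y_j')+O(h\omega^2)}{y_j+y_j'+O(h\omega)}=\nu_j+O(h\omega/T).$$

Put $\sigma=\sqrt{v_j}+\epsilon$ and $\sigma'=\sqrt{v_j'}+\epsilon$. Both have order $T\omega$, and they differ by $O(\omega)$. The numbers $\sigma-m_j$ and $\sigma'-m_j'$ are $O(h\omega)$ by Lemma A.1, and they differ by $O(h\omega/T)$ by the last two displays. Consequently,
$$\mathrm{Adam}_j(y)-\mathrm{Adam}_j(y')=\frac{\sigma'-m_j'}{\sigma'}-\frac{\sigma-m_j}{\sigma}=O(h/T^2).$$
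Step $j$ therefore changes $N$ by $O(h\eta_j/T_j^2)$. Since $\sum_j\eta_j/T_j^2=O(1)$, the total change in $N$ is $O(\sqrt h)$. This completes the induction. $\square$

### A.5 Proof of Theorem 4.1

Multiplying the loss by $\Omega>0$ has the same effect on the iterates as replacing $\epsilon$ by $\epsilon/\Omega$. It changes neither the condition number nor ratios of loss values. For any fixed large $M$, we can therefore choose $\Omega$ and $\bar\eta$ so that Lemma A.5 applies. It then applies to all schedules bounded by $\bar\eta$, on an initialization event of the required probability.

If $\lambda=0$, then $\tau_k=t_k$. Otherwise $\tau_k\ge(1-e^{-\lambda t_k})/\lambda$. So whenever $t_k\ge1$,
$$\tau_k\ge\tfrac12\min(t_k,1/\lambda)\ge\tfrac12.$$
For large $M$, (10) and (14) give $(\bar B_k\bar A_k)_{11}\ge\tau_k^2$. Hence $\|B_kA_k\|_F\ge\sqrt\Lambda\,M\tau_k^2$, while $\|X_\star\|_F=O(cM)$ with a constant independent of $M$. The extreme eigenvalues of $\mathcal H$ are also independent of $M$. Thus
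$$\frac{f(B_kA_k)}{f(0)}\ \ge\ c'\,\frac{\tau_k^4}{c^2}=c'M^{1/4}\tau_k^4$$
for a constant $c'>0$ independent of $M$. Taking $M$ large, before choosing $\Omega$ and $\bar\eta$, proves (3). $\square$

### A.6 Proof of Corollary 4.2

For $\lambda>0$, the path (11) is compact. Let $S_B$ have rows $s_i^T$ in block $I_i$, and use the tube
$$\|B-\tau S_B\|\le\kappa\tau,\qquad\|A-\gamma A_0-\tau S_A\|\le\kappa$$
in the original variables. Since $\delta>0$, the maps $Y,Z$ have bounded derivatives there, and $\partial_AY=O(\|B\|)=O(\tau)$. For small $\kappa$, Lemma A.3 gives the same signs throughout this tube, with $|Y|\gtrsim\tau$ and $|Z|\gtrsim1$.

Gradient errors of norm at most $\chi$ change $Y$ by $O(\chi\tau)$ and $Z$ by $O(\chi)$. For small $\chi$ they preserve these bounds, and consecutive inputs to Adam differ by $O(\bar\eta+\chi)$. With $h=\bar\eta+\epsilon+\chi$, Lemma A.1 gives (16) and $\mathrm{Adam}_j(Z)=-S_B+O(h)$. Step 2 of Lemma A.5 keeps the iterates in the tube, and A.5 concludes. $\square$

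## Appendix B. Proofs for Section 5

**Proof of Theorem 5.1.** Since $a=b$, the first-order change of the loss at step $j$ is
$$-\eta_j\big(\langle Y_j,\mathrm{Adam}_j(Y)\rangle+\langle Z_j,\mathrm{Adam}_j(Z)\rangle\big).$$
Suppose that the second-order remainder is $O(\eta_j^2)$, and that $Y,Z$ change by $O(\eta_j)$ at step $j$. For each entry, Lemma A.1 gives
$$y_ju_j\ge\frac{y_j^2}{|y_j|+\epsilon}-(1+U)V_j.$$
Using $2\eta_i\eta_j\le\eta_i^2+\eta_j^2$ in the definition of $V_j$, we get $\sum_{j<k}\eta_jV_j=O(\sum_{j<k}\eta_j^2)$. Summing over the steps proves (4). It remains to verify the two suppositions.

In part 1, each step moves the factors by $O(\eta_j)$, so they stay in a fixed bounded set up to time $t_*$. Both suppositions follow from smoothness on that set.

In part 2, assume inductively that the loss has stayed below $f(B_0A_0)+1$. Then
$$\|G_j\|_F^2\le2L\big(f(B_0A_0)+1-\inf f\big).$$
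The map $B\mapsto(B^TB+\delta I)^{-1/2}B^T$ takes values of operator norm at most one. It is $3/\sqrt\delta$-Lipschitz by (5), because the derivative of $(B^TB+qI)^{-1}B^T$ has norm at most $3/q$. The same holds for $A$.

Consequently, $\Delta A$, $\Delta B$, $B\Delta A$ and $\Delta B\,A$ are all $O(\eta_j)$, with constants independent of the factors. So $\Delta X$, $\Delta G$, $\Delta Y$ and $\Delta Z$ are $O(\eta_j)$. The remainder is at most
$$\langle G_j,\Delta B\Delta A\rangle+\tfrac L2\|\Delta X\|_F^2=O(\eta_j^2).$$
Inequality (4) follows at the next step, and $C_0\sum_j\eta_j^2\le1$ closes the induction.

Finally, $\sum_j\eta_j\Phi_j<\infty$. If $\sum_j\eta_j=\infty$, then $\liminf\|(Y_j,Z_j)\|=0$. Increments are $O(\eta_j)$ and tend to zero, so each late crossing from a level $x>0$ to $2x$ contributes a fixed positive amount to $\sum_j\eta_j\Phi_j$. There are only finitely many such crossings, and hence $Y_j,Z_j\to0$. $\square$

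**Proof of Proposition 5.2.** Take $A_0=0$, so that $B$ does not move at the first step. Choose $B_0$ of full column rank such that $(B_0^TB_0+\delta I)^{a-b}$ is a positive multiple of
$$F=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}\oplus I_{r-2}.$$
This is possible because $F\succ0$ and $a\ne b$. For $y=(1,1/4,0,\dots,0)^T$, we have $\langle Fy,\operatorname{sign}(y)\rangle=-1/4$.

Choose a linear loss for which the only nonzero column of $Y_0$ is $\Omega y$. As $\Omega\to\infty$, Adam's first output on that column tends to $\operatorname{sign}(y)$. The loss is linear in $A$, so its change is given exactly by (2), with $\Omega y$ in place of $y$ and Adam's output in place of the sign. For large $\Omega$, this change is a positive multiple of $\eta_0$. $\square$
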